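# Sharp learning curves for maximum-margin kernel classifiers in misspecified settings

Claude

*Autonomous unpublished manuscript*

## Abstract

The hard-margin support vector machine returns the function of smallest norm in a reproducing kernel Hilbert space (RKHS) that fits the training labels with unit margin. Its classical guarantee assumes that one fixed function in the RKHS does so on the whole population, which is impossible when the classes touch. For this misspecified setting, Paccolat, Spigler and Wyart predicted by a scaling argument that the test error for a Matérn kernel of order $\nu<1$ decays as $n^{-(d-1+2\nu)/(3d-3+2\nu)}$. We prove this prediction for compactly supported inputs in every dimension $d\ge3$, with matching upper and lower bounds and no logarithmic factors. We also show that the classifier adapts to rougher decision boundaries. With a fixed kernel and no tuning parameter, it attains the minimax rate $n^{-\gamma/(\gamma+d-1)}$ for every boundary smoothness $1<\gamma<\nu+(d-1)/2$. Both results hold whenever $2\nu<(d-1)(d-2)$.

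## 1 Introduction

Fitting the training data with a function of minimum norm is a basic principle of machine learning. In binary classification it gives the hard-margin support vector machine (SVM) [2].

Let $X_1,\dots,X_n$ be independent points from a distribution $P$ on $\mathbb R^d$, with noiseless labels $y_i=y(X_i)\in\{-1,1\}$. Given an RKHS $\mathcal H$, the classifier is the sign of

$$\hat f_n:=\arg\min\{\|f\|_{\mathcal H}:\ y_if(X_i)\ge1,\ i=1,\dots,n\}.\tag{1}$$

If some $f\in\mathcal H$ satisfies $yf\ge1$ almost surely, the expected test error is $O(1/n)$ [15]. Since the functions in $\mathcal H$ are usually continuous, this assumption requires a gap between the classes.

Without a gap, $\|\hat f_n\|_{\mathcal H}$ diverges, even when the classes are separated by a hyperplane. Paccolat, Spigler and Wyart [10] studied this situation for flat and spherical boundaries, and for kernels with a cusp $|x-x'|^{2\nu}$, $0<\nu<1$. From a heuristic analysis of the support vectors, supported by simulations, they predicted that the test error is of order $n^{-\beta}$ with

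$$\beta=\frac{d-1+2\nu}{3d-3+2\nu}.\tag{2}$$

This exponent exceeds $1/3$ in every dimension. We know of no proof of either the upper or the lower bound, and of no sharp rate for (1) when the boundary is less smooth.

**Contributions.** We determine the learning curve of (1) for Matérn kernels and, more generally, for kernels whose RKHS is a Sobolev space. Put $\tau:=\nu+(d-1)/2$.

- In Section 4, we prove that on any sample the number of leave-one-out errors is at most $C\|\hat f_n\|_{\mathcal H}^{(d-1)/\tau}$. The only requirement is that the decision boundary be $(d-1)$-dimensional.
- In Section 5.1, we derive the rate $n^{-s/(s+d-1)}$, $s=\min(\gamma,\tau)$, for boundaries of Hölder smoothness $\gamma>1$, $\gamma\neq\tau$. For $\gamma<\tau$ this is the minimax rate, so the SVM adapts to the unknown smoothness.
- In Section 5.2, we prove a matching lower bound for *each* boundary with $\gamma>\tau$. Since $\tau/(\tau+d-1)=\beta$, this establishes (2).

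The results of Section 5 assume $2\nu<(d-1)(d-2)$. This covers the whole range $0<\nu<1$ of the prediction when $d\ge3$, and also $\nu=3/2$ and $\nu=5/2$ when $d\ge4$.

Section 2 reviews the classifier and Section 3 states our assumptions. All proofs of the theorems are in the appendices.

**Related work.** The closest work is [10]. Its simulations use Gaussian inputs, whereas we assume compact support and a fixed length scale. Leave-one-out bounds in terms of dual variables are classical [15], and our proof begins in the same way. Rates for regularized SVMs with tuned Gaussian kernels are given in [12, 13]. When the density is bounded below at the boundary, their exponents are of order $1/d$, whatever its smoothness. The minimax theory of smooth boundaries is developed in [7, 8]. Fast rates are known for penalized empirical risk minimization [14] and for neural networks of suitably chosen size [6], both of which involve nonconvex optimization. Negative results on minimum-norm interpolation in fixed dimension [5, 11] concern noisy responses.

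Our Lemma 3 replaces a rough function by a smooth one, balancing the uniform error against the growth of a Sobolev norm. Narcowich and Ward [9] use this technique for interpolation. Kanagawa, Sriperumbudur and Fukumizu [4] use it to show that kernel quadrature adapts to less smooth integrands. We localize it to a hypersurface, which gains half a derivative.

**Notation.** Throughout, $d\ge2$, $\nu>0$ and

$$D:=d-1,\qquad r:=\nu+d/2,\qquad \tau=r-1/2=\nu+D/2.$$

We write $\|\cdot\|_r$ for the norm of the Sobolev space $W_2^r(\mathbb R^d)$ and $B(z,t)$ for a closed ball. For a set $\Gamma$, let $\Gamma_t:=\{x:\operatorname{dist}(x,\Gamma)\le t\}$. The test error is $\operatorname{err}(f):=P\{x:y(x)f(x)\le0\}$. Positive constants $c,C$ do not depend on the sample or its size, and may change from line to line.

## 2 Maximum-margin kernel classifiers

### 2.1 Sobolev kernels

Let $\mathcal X\subset\mathbb R^d$ be a compact set containing the inputs, and let $k$ be a kernel on $\mathcal X$ with RKHS $\mathcal H$. We assume throughout that $\mathcal H$ consists of the restrictions to $\mathcal X$ of the functions in $W_2^r(\mathbb R^d)$, and that $\|f\|_{\mathcal H}$ is equivalent to the smallest norm of an extension of $f$.

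The Matérn kernel of order $\nu$ has this property for every length scale [16]. The case $\nu=1/2$ is the Laplace kernel. Any such kernel is bounded and strictly positive definite, so (1) has a unique solution.

### 2.2 Dual variables and leave-one-out errors

The optimality conditions of (1) give $\hat f_n=\sum_j\alpha_jy_jk(\cdot,X_j)$, where $\alpha_j\ge0$, and $y_j\hat f_n(X_j)=1$ whenever $\alpha_j>0$. Consequently

$$\langle\hat f_n,g\rangle_{\mathcal H}=\sum_j\alpha_jy_jg(X_j)\quad(g\in\mathcal H),\qquad \sum_j\alpha_j=\|\hat f_n\|_{\mathcal H}^2.\tag{3}$$

Let $\hat f^{-i}$ solve (1) without the $i$-th constraint. The set of leave-one-out errors is

$$E_n:=\{i:y_i\hat f^{-i}(X_i)\le0\}.$$

For independent points from $P$, exchangeability gives

$$\mathbb E[\operatorname{err}(\hat f_n)]=\frac{\mathbb E|E_{n+1}|}{n+1}.\tag{4}$$

## 3 Setting and objective

We regard the label $y$ as a function on $\mathbb R^d$, although only its values on $\mathcal X$ matter. Our first analysis uses only the size of the decision boundary.

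**Assumption 1.** The function $y$ is locally constant outside a closed set $\Gamma$. There is a constant $A_0$ such that, for every $0<\varepsilon\le1$, the set $\Gamma$ can be covered by $A_0\varepsilon^{-D}$ balls of radius $\varepsilon$.

Our second analysis uses its smoothness. Let $C^\gamma$ denote the functions whose derivatives up to order $\lceil\gamma\rceil-1$ are bounded, those of highest order being Hölder continuous with exponent $\gamma-\lceil\gamma\rceil+1$.

**Assumption 2.** There are constants $\gamma>1$ and $B_0$ for which the following hold.

1. $P$ is supported in $\mathcal X$ and has a density bounded by $B_0$.
2. $y=1$ on $\{\psi\ge0\}$ and $y=-1$ elsewhere, where $\|\psi\|_{C^\gamma}\le B_0$, $\ |\psi|+|\nabla\psi|\ge1/B_0$ on $\mathbb R^d$, and $\psi=-1$ outside $B(0,B_0)$.

Thus $\Gamma:=\{\psi=0\}$ is a compact $C^\gamma$ hypersurface, and Assumption 1 holds. Spheres are included. So are parallel hyperplanes, which can be closed up outside $\mathcal X$.

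Our objective is the order of $\operatorname{err}(\hat f_n)$ under Assumption 2. The model can be misspecified in two ways. When the classes touch, no $f\in\mathcal H$ has a positive margin on the population. When $\gamma$ is small, the function $\psi$ need not belong to $\mathcal H$ either.

## 4 Analysis 1: Leave-one-out errors for arbitrary points

The following bound involves no randomness.

**Theorem 1.** *Under Assumption 1, for any distinct points $X_1,\dots,X_n\in\mathcal X$,*

$$|E_n|\le C\,\|\hat f_n\|_{\mathcal H}^{D/\tau},$$

*where $C$ depends only on $k$, $\mathcal X$ and $A_0$.*

**Remark 1.**

(a) The radius–margin bound [15] has exponent $2$. The metric entropy of a Sobolev ball has exponent $2d/(2\nu+d)$. The exponent in Theorem 1 is $2D/(2\nu+D)$, in which the dimension of the boundary replaces that of the input space.

(b) The proof has two parts. First, leave-one-out errors whose dual variables are of size $a$ cannot cluster at scales below $a^{-1/(2\nu)}$. Second, the coefficients $\alpha_jy_j$ have one sign within each class, and this forces most of the dual mass to lie near $\Gamma$.

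## 5 Analysis 2: Learning curves for random points

In this section we assume

$$2\nu<(d-1)(d-2).\tag{5}$$

In particular $d\ge3$ and $\tau>1$.

### 5.1 Result: Adaptation to the smoothness of the boundary

**Theorem 2.** *Suppose that (5) and Assumption 2 hold with $\gamma\ne\tau$, and let $s:=\min(\gamma,\tau)$. Then for all $n\ge1$,*

$$\mathbb E\|\hat f_n\|_{\mathcal H}^2\le Cn^{2\tau/(s+D)},\qquad \mathbb E[\operatorname{err}(\hat f_n)]\le Cn^{-s/(s+D)},$$

*where $C$ depends only on $k$, $\mathcal X$, $\gamma$ and $B_0$.*

**Remark 2.**

(a) For $\gamma<\tau$ the rate is minimax optimal, by the standard construction [7]. Let $P$ be uniform on $[0,1]^d$, let $B_0$ be large, and put $\ell=n^{-1/(\gamma+D)}$. Perturb the hyperplane $x_d=1/2$ by $c\ell^{-D}$ disjoint smooth bumps of width $\ell$ and height $\ell^\gamma$, each present independently with probability $1/2$. The region under a bump has volume of order $1/n$, so it contains no sample point with probability bounded below. In that event any classifier errs on half of it on average. The average error is therefore at least $c\ell^{-D}/n=cn^{-\gamma/(\gamma+D)}$.

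(b) The classifier does not depend on $\gamma$. One quadratic program is thus rate optimal for all $\gamma\in(1,\tau)$ at once. For $\gamma=\tau$, the theorem applies with any smaller smoothness.

(c) Condition (5) enters through Lemma 4, where it controls the cost of fitting close pairs of points near the boundary.

### 5.2 Result: The exact exponent for smooth boundaries

The next theorem shows that smoothness beyond $\tau$ does not help, even if the boundary is flat.

**Theorem 3.** *Suppose that (5) and Assumption 2 hold with $\gamma>\tau$. Suppose also that the density of $P$ is at least $p_0>0$ on some ball centered at a point of $\Gamma$. Then for every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all large $n$,*

$$\Pr\{\operatorname{err}(\hat f_n)\ge c_\delta n^{-\beta}\}\ge1-\delta,$$

*with $\beta$ as in (2). Together with Theorem 2, this gives*

$$cn^{-\beta}\le\mathbb E[\operatorname{err}(\hat f_n)]\le Cn^{-\beta}\qquad\text{for all large }n.$$

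**Remark 3.**

(a) The exponent (2) now has an interpretation. It is the minimax exponent for boundaries of smoothness $r-1/2$, the smoothness of the traces of RKHS functions on a hyperplane.

(b) Theorems 1–3, (4) and Jensen's inequality also show that $\mathbb E\|\hat f_n\|_{\mathcal H}^2$ is of exact order $n^{2\beta}$.

(c) For the Laplace kernel, $\beta=d/(3d-2)$. Even with the exact order of the norm, the radius–margin bound would give only the exponent $(d-2)/(3d-2)$.

(d) Theorems 2 and 3 also hold for the SVM with an unpenalized offset; see Appendix D.

## 6 Conclusions

Under (5), the hard-margin SVM with a fixed Sobolev kernel is minimax optimal for boundaries of smoothness between $1$ and $\nu+(d-1)/2$. For smoother boundaries its error has exactly the order predicted in [10]. We have not determined the learning curve when (5) fails, in particular for $d=2$, or when the inputs are unbounded. Theorem 1 does not require (5).

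## Appendix

**Notation and standard facts.** For a cube $Q$, let $|f|_{r,Q}$ be the Sobolev seminorm of order $r$ on $Q$, in the Slobodeckij form if $r$ is not an integer. For cubes with disjoint interiors, $\sum_Q|f|_{r,Q}^2\le C\|f\|_r^2$. We use three further facts.

**(S1)** Let $\mu:=\min(\nu,1/2)$. For $f\in W_2^r(\mathbb R^d)$ and a cube $Q$ of side $\varepsilon$, there is a polynomial $p$ of degree less than $r$ such that $w:=f-p$ satisfies

$$\sup_Q|w|+\varepsilon^\mu\sup_{x\ne z\in Q}\frac{|w(x)-w(z)|}{|x-z|^\mu}+\varepsilon\Big(\varepsilon^{-d}\int_Q|\nabla w|^2\Big)^{1/2}\le C\varepsilon^\nu|f|_{r,Q}.$$

On the unit cube, this is the bound $\inf_p\|f-p\|_{W_2^r(Q)}\le C|f|_{r,Q}$ of [3], followed by the embeddings into $C^\mu$ and $W_2^1$. Scaling gives the general case.

**(S2)** Let $0<L\le1$. If a smooth function $w$ is supported in a set of volume $V$, and $|\partial^aw|\le ML^{-|a|}$ for $|a|\le\lceil r\rceil$, then $\|w\|_r\le CMV^{1/2}L^{-r}$. This follows by interpolating between $L_2$ and $W_2^{\lceil r\rceil}$.

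**(S3)** If each point lies in the supports of at most $m$ of the functions $w_i$, then $\|\sum_iw_i\|_r^2\le Cm\sum_i\|w_i\|_r^2$. Indeed, at each point or pair of points in the integrals defining the norm, at most $2m$ terms are nonzero.

Under Assumption 1, $\Gamma_{tL}$ has volume at most $C_tL$ for $0<L\le1$ and fixed $t>0$. Mollifying the indicator of $\Gamma_{2L}$ gives a smooth function $\zeta_L$ with

$$0\le\zeta_L\le1,\qquad \zeta_L=1\text{ on }\Gamma_L,\qquad \zeta_L=0\text{ outside }\Gamma_{3L},\qquad|\partial^a\zeta_L|\le C_aL^{-|a|}.$$

We also fix a smooth, compactly supported function $\chi_0$ equal to $1$ on $\mathcal X$.

## A Proof of Theorem 1

Write $R:=\|\hat f_n\|_{\mathcal H}$, and for $a>0$ let $E(a):=\{i\in E_n:a\le\alpha_i<2a\}$.

### A.1 Two properties of the dual variables

**Lemma 1.** *There are positive constants $a_0,c_0,m$, depending only on the kernel, with the following properties. Every $i\in E_n$ has $\alpha_i\ge a_0$. For every $a>0$, a cube of side at most $c_0a^{-1/(2\nu)}$ contains fewer than $m$ points $X_i$ with $i\in E(a)$.*

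*Proof.* Let $i\in E_n$. Then $\alpha_i>0$, since otherwise $\hat f_n$ would satisfy the optimality conditions of the reduced problem and would equal $\hat f^{-i}$. Define

$$t_i:=1-y_i\hat f^{-i}(X_i)\ge1,\qquad v_i:=\frac{\hat f_n-\hat f^{-i}}{t_i},\qquad M_{ij}:=y_jv_i(X_j).$$

We have $M_{ii}=1$. If $j\ne i$ and $\alpha_j>0$, then $y_j\hat f_n(X_j)=1\le y_j\hat f^{-i}(X_j)$, so $M_{ij}\le0$.

Since $\hat f_n$ is feasible for the reduced problem, $\langle\hat f^{-i},v_i\rangle_{\mathcal H}\ge0$. Hence $\langle\hat f_n,v_i\rangle_{\mathcal H}\ge t_i\|v_i\|_{\mathcal H}^2\ge\|v_i\|_{\mathcal H}^2$. Evaluating the left side by (3) gives

$$\|v_i\|_{\mathcal H}^2+\sum_{j\ne i}\alpha_j|M_{ij}|\le\alpha_i.\tag{6}$$

In particular $1=v_i(X_i)^2\le k(X_i,X_i)\alpha_i$, which proves the first claim.

Let $q$ be the dimension of the space of polynomials of degree less than $r$, and put $m:=16q+2$. Suppose that a cube of side $\varepsilon\le c_0a^{-1/(2\nu)}$ contains $m$ points with indices in $E(a)$. Restrict $M$ to these indices. By (6), the off-diagonal entries of each row have absolute sum at most $2$.

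Applying (S1) to an extension of $v_i$, we obtain a polynomial $p_i$ such that at these points

$$|v_i-p_i|\le C\varepsilon^\nu\sqrt{2a}\le1/m,$$

provided that $c_0$ is small. The $m\times m$ matrix $M'_{ij}:=y_jp_i(X_j)$ has rank at most $q$ and trace at least $m-1$. Each of its rows has absolute sum at most $4$, so $\|M'\|_F^2\le16m$.

We now use the trace bound for rank, as in [1]: $(\operatorname{tr}M')^2\le\operatorname{rank}(M')\|M'\|_F^2$. It gives $(m-1)^2\le16qm=m(m-2)$, which is false. ∎

**Lemma 2.** *For $0<L\le1$, we have $\sum_{j:X_j\notin\Gamma_{3L}}\alpha_j\le CRL^{-\tau}$.*

*Proof.* By rounding $L$ down, we may assume that it is a power of $1/2$. The function $g_L:=\chi_0\,y\,(1-\zeta_L)$ is smooth, because $1-\zeta_L$ vanishes near $\Gamma$.

By (S2), $\|g_1\|_r\le C$. For $L\le1/2$, the difference $g_L-g_{2L}$ is supported in $\Gamma_{6L}$, so (S2) bounds its norm by $CL^{1/2-r}=CL^{-\tau}$. Summing a geometric series yields $\|g_L\|_r\le CL^{-\tau}$.

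On $\mathcal X$ we have $yg_L\ge0$, and $yg_L=1$ outside $\Gamma_{3L}$. By (3), the sum in the statement is at most $\langle\hat f_n,g_L\rangle_{\mathcal H}\le CRL^{-\tau}$. ∎

### A.2 Counting the errors

By Lemma 1, $E_n$ is the union of the sets $E(a)$ with $a=2^ja_0$, $j\ge0$. For such an $a$, put $\varepsilon:=c_0a^{-1/(2\nu)}$. Decreasing $c_0$ if necessary, we have $\varepsilon\le1$. From (3),

$$|E(a)|\le R^2/a\le CR^2\varepsilon^{2\nu}.\tag{7}$$

We claim that also, for every $L\ge\varepsilon$,

$$|E(a)|\le CL\varepsilon^{-d}+CRL^{-\tau}\varepsilon^{2\nu}.\tag{8}$$

Consider a grid of cubes of side $\varepsilon$. If $L\le1$, at most $CL\varepsilon^{-d}$ of them meet $\Gamma_{3L}$, and each contains fewer than $m$ of the points in question. Lemma 2 bounds the number of remaining points by $CRL^{-\tau}/a$. If $L>1$, the first term alone suffices, since at most $C\varepsilon^{-d}$ cubes meet $\mathcal X$. This proves (8).

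Let $\lambda:=R^{-1/\tau}$ and $z:=\varepsilon/\lambda$, and recall that $2\tau=2\nu+D$. If $z\le1$, then (7) reads

$$|E(a)|\le C\lambda^{-D}z^{2\nu}.$$

If $z>1$, take $L=\varepsilon z^{\tau/(\tau+1)}$ in (8). The two terms then have the same order, and

$$|E(a)|\le C\lambda^{-D}z^{\tau/(\tau+1)-D}.$$

The last exponent is negative because $D\ge1$. As $j$ varies, $z$ runs through a geometric progression, so both bounds are summable. We conclude that $|E_n|\le C\lambda^{-D}=CR^{D/\tau}$. ∎

## B Proof of Theorem 2

We first record the geometric consequences of Assumption 2. There is $\delta_0>0$ such that on every cube of side $\delta_0$, either $|\psi|\ge c$ throughout, or $|\partial_l\psi|\ge c$ throughout for some coordinate $l$. In the second case, the zero set in the cube lies on a Lipschitz graph. This gives Assumption 1. Moving along the $l$-th coordinate, and integrating along it, also gives

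$$\min\{1,\operatorname{dist}(x,\Gamma)\}\le C|\psi(x)|,\tag{9}$$

$$P\{|\psi|\le t\}\le Ct,\qquad P\big(B(z,h)\cap\{|\psi|\le t\}\big)\le Ch^Dt,\tag{10}$$

for all $x,z\in\mathbb R^d$ and $h,t>0$.

We will construct a feasible function for (1) from an approximation of $\psi$ and local corrections at the points nearest to $\Gamma$.

### B.1 Approximation near the boundary

**Lemma 3.** *For every $0<\varepsilon\le1$ there is a function $g$ with*

$$|g-\psi|\le\tfrac12|\psi|+\varepsilon\ \text{ on }\mathcal X,\qquad\|g\|_r\le C\varepsilon^{1-\tau/s}.$$

*Proof.* Let $K$ be smooth and compactly supported, with integral $1$ and vanishing moments of orders $1,\dots,\lceil\gamma\rceil$. Put $\psi_j:=\psi*\big(2^{jd}K(2^j\cdot)\big)$. Taylor's theorem gives

$$\|\psi-\psi_j\|_\infty\le C2^{-j\gamma},\qquad\|\partial^a(\psi_j-\psi_{j-1})\|_\infty\le C_a2^{j(|a|-\gamma)}.$$

For integers $J\ge j_0\ge0$, define

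$$g:=\chi_0\psi_{j_0}+\sum_{j_0<j\le J}\zeta_{2^{-j}}\,(\psi_j-\psi_{j-1}).$$

Let $x\in\mathcal X$ and $t:=\operatorname{dist}(x,\Gamma)$. Since $\zeta_{2^{-j}}(x)=1$ whenever $2^{-j}\ge t$,

$$|g(x)-\psi(x)|\le C\min(t,2^{-j_0})^\gamma+C2^{-J\gamma}\le C2^{-j_0(\gamma-1)}\min(t,1)+C2^{-J\gamma}.$$

By (9) and $\gamma>1$, we can fix $j_0$ so that the first term is at most $|\psi(x)|/2$. Take the smallest $J\ge j_0$ for which the second term is at most $\varepsilon$. Then $2^J\le C\varepsilon^{-1/\gamma}$.

The $j$-th summand of $g$ is supported in a set of volume at most $C2^{-j}$. By (S2),

$$\|g\|_r\le C+C\sum_{j_0<j\le J}2^{j(\tau-\gamma)}.$$

This is bounded if $\gamma>\tau$, and is at most $C\varepsilon^{1-\tau/\gamma}$ if $\gamma<\tau$. ∎

### B.2 Local corrections

Define

$$\ell:=n^{-1/(s+D)},\qquad\Delta:=\ell^s,\qquad\text{so that}\quad n\Delta\ell^D=1.\tag{11}$$

Let $u(x):=|\psi(x)|/\Delta$, $u_j:=u(X_j)$ and $I:=\{i:u_i\le1\}$. By (10), $\mathbb E|I|\le C\ell^{-D}$, and

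$$nP\big(B(z,\rho\ell)\cap\{u\le t\}\big)\le C\rho^Dt\qquad(\rho,t>0).\tag{12}$$

**Lemma 4.** *Under (5), there are almost surely smooth functions $\Phi_i$, $i\in I$, with the following properties.*

(a) *$\Phi_i(X_i)=1$, and $\Phi_i(X_j)=0$ for $j\in I\setminus\{i\}$.*

(b) *$|\Phi_i(X_j)|\le u_j$ for $j\notin I$.*

(c) *Each point of $\mathbb R^d$ lies in the supports of at most $d$ of the $\Phi_i$.*

(d) *$\mathbb E\sum_{i\in I}\|\Phi_i\|_r^2\le C\ell^{-2\tau}$.*

*Proof.* Condition (5) says that $2\nu<D(D-1)$. We can therefore fix $0<p<D$ with

$$D(1+p)>2D+2\nu.\tag{13}$$

Fix $i$ and condition on $X_i$, with $u_i\le1$. For $\rho>0$, let $B_\rho:=B(X_i,\rho\ell)$ and $W(x):=3\rho\ell/|x-X_i|$. Note that $W\ge3$ on $B_\rho$. Summing (12) over dyadic shells, and using $p<D$, gives

$$n\int_{B_\rho\cap\{u\le t\}}W^p\,dP\le C_*\rho^Dt.\tag{14}$$

Put $T_\rho:=(2C_*\rho^D)^{-1}$. We consider dyadic radii $\rho\le\rho_0$, where the dyadic constant $\rho_0\le1$ satisfies $T_{\rho_0}\ge1$.

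*Admissible radii.* Start with $S=\emptyset$ and $A=1$, and repeat the following step as long as $A\le T_\rho$. Take the smallest index $j\notin S\cup\{i\}$ with $X_j\in B_\rho$ and $u_j\le A$, add it to $S$, and multiply $A$ by $W(X_j)$. Stop if there is no such index.

Call $\rho$ *admissible* if both of the following hold:

- the final value of $A$ is at most $T_\rho$;
- $B_{2\rho}$ contains at most $D$ points $X_j$ with $j\in I\setminus\{i\}$.

If the first requirement fails, there are distinct indices $j_1,\dots,j_m\neq i$, $m\ge1$, whose points lie in $B_\rho$ and satisfy

$$u_{j_1}\le1,\qquad u_{j_2},\dots,u_{j_m}\le T_\rho,\qquad\prod_{l=1}^mW(X_{j_l})>T_\rho.$$

By a union bound, Markov's inequality, independence and (14), this has probability at most

$$T_\rho^{-p}\sum_{m\ge1}C_*\rho^D\,(C_*\rho^DT_\rho)^{m-1}=2C_*\rho^DT_\rho^{-p}\le C\rho^{D(1+p)}.$$

By (12), the second requirement fails with probability at most $(C\rho^D)^{D+1}$. Hence $\rho$ is inadmissible with probability at most $C\rho^{D(1+p)}$.

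It follows that an admissible radius exists almost surely. Let $\rho_i$ be the largest one. If $\rho_i=\rho<\rho_0$, then $2\rho$ is inadmissible. Thus (13) gives

$$\mathbb E[\rho_i^{-2D-2\nu}\mid X_i]\le C+C\sum_{\text{dyadic }\rho<\rho_0}\rho^{D(1+p)-2D-2\nu}\le C.\tag{15}$$

*Construction.* Take $\rho=\rho_i$, with the corresponding final $S$ and $A$. Fix a smooth function $\chi$ supported in the unit ball, with $0\le\chi\le1$ and $\chi(0)=1$. Define

$$\Phi_i(x):=\chi\Big(\frac{x-X_i}{\rho\ell}\Big)\prod_{j\in S}\frac{(x-X_j)\cdot(X_i-X_j)}{|X_i-X_j|^2}.$$

For complex $x$ with $|x-X_i|\le2\rho\ell$, the $j$-th factor has modulus at most $W(X_j)$, so the product has modulus at most $A$. In particular $|\Phi_i|\le A$.

We have $\Phi_i(X_i)=1$, and $\Phi_i$ vanishes outside $B_\rho$ and at $X_j$ for $j\in S$. Every other sample point in $B_\rho$ has $u_j>A\ge1$, because the procedure stopped with $A\le T_\rho$. This proves (a) and (b).

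Among the balls $B(X_i,\rho_i\ell)$, $i\in I$, that contain a given point, take one of largest radius. Its double contains the centers of all the others, so by admissibility there are at most $D$ others. This proves (c).

Finally, Cauchy's estimates give $|\partial^a\Phi_i|\le C_aA(\rho\ell)^{-|a|}$. By (S2) and $A\le T_\rho$,

$$\|\Phi_i\|_r^2\le C\rho_i^{-2D-2\nu}\ell^{-2\nu}.$$

Together with (15) and $\mathbb E|I|\le C\ell^{-D}$, this proves (d). ∎

### B.3 Completion of the proof

Let $\kappa:=4d+4$, take $g$ from Lemma 3 with $\varepsilon=\Delta/\kappa$, and put

$$F:=\frac\kappa\Delta\,g+2\sum_{i\in I}y_i\Phi_i.$$

By Lemma 3, $y_j\kappa g(X_j)/\Delta\ge\kappa u_j/2-1$ for every $j$. For $j\in I$, Lemma 4(a) gives $y_jF(X_j)\ge-1+2=1$. For $j\notin I$, Lemma 4(b) and (c) give

$$y_jF(X_j)\ge\kappa u_j/2-1-2du_j=2u_j-1\ge1.$$

Hence $F$ is feasible for (1). By Lemma 3, (S3) and Lemma 4(d),

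$$\mathbb E\|\hat f_n\|_{\mathcal H}^2\le C\,\mathbb E\|F\|_r^2\le C\Delta^{-2\tau/s}+C\ell^{-2\tau}\le C\ell^{-2\tau}.$$

This is the first assertion. Since $D/(2\tau)<1$, Theorem 1 and Jensen's inequality give $\mathbb E|E_n|\le C\ell^{-D}=Cn^{D/(s+D)}$. Applying this with $n+1$ points in (4) gives the second. ∎

## C Proof of Theorem 3

We use (11) with $s=\tau$, so that $\Delta=\ell^\tau=n^{-\beta}$. Note that $\Delta/\ell\to0$, because $\tau>1$. The idea is that $|\hat f_n|\ge1$ at sample points very close to $\Gamma$, while its slope is too small for it to change sign by the time it crosses $\Gamma$.

By Theorem 2 and Markov's inequality, there is $\Lambda=\Lambda(\delta)$ such that, with probability at least $1-\delta/2$, the function $\hat f_n$ has an extension $f$ with

$$\|f\|_r\le\Lambda/\Delta.\tag{16}$$

**Step 1: Cells along the boundary.** Rotate coordinates so that $\nabla\psi$ points along the last axis at the center of the ball in the statement. Write $x=(x',x_d)$. The implicit function theorem gives a cube $U\subset\mathbb R^D$, a function $b\in C^\gamma(U)$ with Lipschitz constant at most $1/(2\sqrt d)$, and $t_0>0$ with the following property. For $x'\in U$ and $0<|t|\le t_0$, the point $(x',b(x')+t)$ lies in the ball and has label $\operatorname{sign}t$.

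Let $\theta>0$ be a constant, to be fixed in Step 2. Define $h$ by

$$2p_0\theta(h/\ell)^D=\log(8/\delta),$$

so that $h$ is a constant multiple of $\ell$. For large $n$, the cube $U$ contains $N\ge|U|h^{-D}/2$ cubes $Q'$ of side $h$ with disjoint interiors, which we call cells.

Call a cell $Q'$ *occupied* if the slab

$$\{(x',b(x')+t):x'\in Q',\ |t|\le\theta\Delta\}$$

contains a sample point. A cell is unoccupied with probability at most $\exp(-2np_0\theta\Delta h^D)=\delta/8$. By Markov's inequality, at least $3N/4$ cells are occupied with probability at least $1-\delta/2$. From now on we assume this event and (16).

For a cell $Q'$ with center $x_0'$, let $Q:=Q'\times[b(x_0')-h/2,\,b(x_0')+h/2]$. For large $n$, this cube contains every point over $Q'$ within vertical distance $2\theta\Delta$ of the graph of $b$.

**Step 2: Variation across the boundary.** Let $G(x'):=\operatorname*{ess\,sup}_t|\partial_df(x',t)|$. Since $r>3/2$, the one-dimensional Sobolev embedding and Fubini's theorem give $\int G^2\le C\|f\|_r^2$. Also $\sum_Q|f|_{r,Q}^2\le C\|f\|_r^2$. Hence all but $N/4$ cells satisfy

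$$h^{-D}\int_{Q'}G^2\le\frac{C_1\Lambda^2}{\Delta^2},\qquad|f|_{r,Q}^2\le\frac{C_1\Lambda^2h^D}{\Delta^2},\tag{17}$$

where $C_1$ does not depend on $\theta$. At least $N/2$ cells are therefore occupied and satisfy (17). Fix one of them.

By (17), $h^\nu|f|_{r,Q}\le K:=\sqrt{C_1}\,\Lambda(h/\ell)^\tau$, and $K$ does not depend on $n$. Write $f=p+w$ on $Q$ as in (S1). Then

$$|w(x)-w(z)|\le CK\Big(\frac{|x-z|}h\Big)^\mu,\qquad\Big(h^{-d}\int_Q|\partial_dw|^2\Big)^{1/2}\le\frac{CK}h.\tag{18}$$

For polynomials of bounded degree, the supremum and the root mean square on a cube are comparable. Using (17), (18) and $\Delta/h\to0$, we get for large $n$

$$\sup_Q|\partial_dp|\le\frac{C\Lambda}\Delta+\frac{CK}h\le\frac{C_2\Lambda}\Delta,$$

where $C_2$ does not depend on $\theta$.

Now fix $\theta:=1/(24C_2\Lambda)$. If $x,z\in Q$ lie on one vertical line and $|x-z|\le3\theta\Delta$, then for large $n$

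$$|f(x)-f(z)|\le\tfrac18+CK(3\theta\Delta/h)^\mu\le\tfrac14.\tag{19}$$

**Step 3: Variation along the boundary.** Let $X_i=(z',b(z')+t_i)$, with $|t_i|\le\theta\Delta$, be a sample point in the slab over $Q'$. Let $\tilde b$ be the Taylor polynomial of $b$ at $z'$ of degree $\lceil\gamma\rceil-1$. Since $\gamma>\tau$, we have $|b-\tilde b|\le Ch^\gamma\le\theta\Delta$ on $Q'$ for large $n$. The polynomial surface

$$\sigma(x'):=(x',\tilde b(x')+t_i),\qquad x'\in Q',$$

therefore passes through $X_i$ and stays within vertical distance $2\theta\Delta$ of the graph of $b$. Its Lipschitz constant is bounded.

Let $J\subset Q'$ be a cube of side $\eta h$ containing $z'$. By (18), we can choose $\eta\in(0,1]$, independently of $n$ and of the cell, so that $|w(\sigma(x'))-w(X_i)|\le1/4$ on $J$.

The function $\pi(x'):=p(\sigma(x'))+w(X_i)$ is a polynomial of bounded degree, and $|\pi(z')|=|f(X_i)|\ge1$. By equivalence of norms, $\sup_J|\nabla\pi|\le C(\eta h)^{-1}\sup_J|\pi|$. Looking near a maximizer of $|\pi|$ on $J$, we find a set $J'\subset J$ of measure at least $c(\eta h)^D$ on which $|\pi|\ge3/4$. Thus

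$$|f(\sigma(x'))|\ge\tfrac12\qquad(x'\in J').$$

**Step 4: The misclassified region.** Let $x'\in J'$. By (19), $f$ has a constant nonzero sign on the segment $\{(x',b(x')+t):|t|\le\theta\Delta\}$. The label changes at the midpoint of this segment, so half of it is misclassified. Summing over the at least $N/2$ cells found in Step 2,

$$\operatorname{err}(\hat f_n)\ge\frac N2\cdot p_0\cdot c(\eta h)^D\cdot\theta\Delta\ge c_\delta\Delta.$$

This holds with probability at least $1-\delta$. Taking $\delta=1/2$ gives the lower bound in expectation. ∎

## D The classifier with an offset

Suppose that (1) is replaced by the minimization of $\|f_0\|_{\mathcal H}$ over functions $f=f_0+b_0$ with $f_0\in\mathcal H$ and $b_0\in\mathbb R$. If all labels agree, let the classifier be that constant label; there are then no leave-one-out errors for $n\ge2$.

Otherwise the solution is unique, and its dual variables also satisfy $\sum_j\alpha_jy_j=0$. Hence (3) and (6) remain valid when norms and inner products refer to the component in $\mathcal H$.

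The only step that changes is the bound $\alpha_i\ge a_0$ in Lemma 1. If $i,j\in E_n$ are distinct and have the same label, then $|v_i(X_i)-v_i(X_j)|\ge1$. By (6), this gives $1\le4\alpha_i\sup_xk(x,x)$. The bound therefore holds for all but at most two indices of $E_n$, and Theorem 1 holds with an additive term $2$.

The function $F$ of Appendix B is still feasible, so Theorem 2 follows as before. In Appendix C, the offset is absorbed into the polynomial $p$, so Theorem 3 also holds.
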